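# Learning Random Mixtures over General Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from a mixture is a noisy copy of one of $k$ components, with the index of that component hidden. For random spherical Gaussian mixtures, Romanov, Bendory and Ordentlich showed that hiding the index becomes costly exactly at channel capacity. Their work leaves open how large the cost is and what determines it for other noise models. We characterize the cost for every channel and prior with a transitive symmetry. Telling components from fresh draws of the prior takes $k/J(k)$ samples, up to constants and one logarithmic factor in the argument of $J$. The function $J$ is computed by truncating the likelihood-ratio kernel at level $k$ and discarding its $k$ largest singular values. For mixtures of product distributions, we show that exact recovery of almost all components has the same exponent. We give that exponent in single-letter form for constant-composition components over every positive discrete memoryless channel, and in closed form for uniform components over symmetric channels.

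## 1 Introduction

Mixtures with many components arise in latent class analysis, in population recovery, and whenever an unknown codebook must be learned from noisy transmissions. In each case there are unknown parameters $X_1,\dots,X_k$ and a known channel $W$, and one observes independent samples from

$$\frac1k\sum_{j=1}^k W_{X_j}.$$

Worst-case sample bounds for this problem are governed by carefully arranged components. To describe typical instances, we draw the $X_j$ independently from a prior.

Romanov et al. (2022) studied this formulation for centers uniform on a sphere in $\mathbb R^d$ with Gaussian noise. When the rate $(\log k)/d$ is below the capacity of the channel, unlabeled samples are essentially as useful as labeled ones. At a fixed rate above capacity, they proved an overhead of $\Omega(\sqrt{\log k/\log\log k})$, with no matching upper bound. They presented this as a first step towards a broader connection between coding and inference. We study the general question: *how many samples does a random mixture require when its samples cannot be clustered, and which property of the channel decides this?*

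We first answer it for every model in which a group acts transitively on the parameters (Theorem 4.5). Two effects conceal a component. Averaging over the hidden index divides the fluctuations of the output density by $k$. In addition, any part of the signal that lies in far fewer than $k$ dimensions has too little room to describe $k$ components. We prove that there is no third effect: whatever survives both can be detected by averaging one function of the samples. The bounds are non-asymptotic and involve no ambient dimension.

We then turn to mixtures of $k=e^{Rd}$ product distributions. Here detection can be upgraded to exact recovery, and the sample complexity is $k\,e^{dE(R)+o(d)}$ for an explicit function $E$ (Theorems 5.3 and 5.4). The exponent is zero below the mutual information of the channel and positive above it. At high rates it can exceed the classical soft-covering exponent, and it is then determined by a matrix scaling problem for Schatten quasi-norms.

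## 2 Related Work

**Gaussian mixtures.** Regev and Vijayaraghavan (2017) identified $\sqrt{\log k}$ as the order of separation needed for polynomial sample complexity, and Kwon and Caramanis (2020) obtained nearly optimal sample bounds above it. The former match low-order moments by a counting argument, and the low-rank step of our lower bound is an information-theoretic relative of this. Romanov et al. (2022) is the closest work. Like them, we bound mutual information for the converse and test candidates one at a time for the algorithm.

**Soft covering.** Above the mutual information, the output of a random codebook approaches its mean (Wyner, 1975; Han and Verdú, 1993). Truncating the likelihood ratio is standard in that literature (Hayashi, 2006), and Bastani Parizi et al. (2017) found the exact exponent in relative entropy. The same calculation, in which a hidden index divides a $\chi^2$-divergence, appears in the privacy analysis of Das and Dasgupta (2025). We apply it after removing a low-rank part. Without that step it gives the wrong sample complexity at high rates.

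**Product distributions and population recovery.** Feldman et al. (2008) learn worst-case mixtures with a constant number of components. For erasure and bit-flip noise, worst-case guarantees are given by Moitra and Saks (2013), De et al. (2016) and Polyanskiy et al. (2017), using linear estimators and duality. They do not determine the exponent for random components. Our exact-recovery step separates a word from a few competitors on a few coordinates, as in the partial identification of Wigderson and Yehudayoff (2012).

**Membership tests and linear detectors.** Our general criterion is the tracing task of Dwork et al. (2015). The test resembles the linear MMSE multiuser detector (Verdú, 1998), with the regularizer used for ridge leverage scores by Cohen et al. (2017).

## 3 Preliminaries

A *model* consists of a prior $\pi$ on $\mathcal X$ and a channel $x\mapsto W_x$ into $\mathcal Y$. Let $Q=\int W_x\,d\pi(x)$. We assume that $\ell(x,y)=\ell_x(y)=\frac{dW_x}{dQ}(y)$ exists and is jointly measurable, so that $\mathbb E_{x\sim\pi}\ell_x=1$. The components $X_1,\dots,X_k$ are i.i.d. from $\pi$. Given them, $Y_1,\dots,Y_n$ are i.i.d. from $\frac1k\sum_jW_{X_j}$.

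We write $W_xf$ and $Qf$ for expectations, and use natural logarithms. For a kernel $A\in L^2(\pi\otimes Q)$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\operatorname{tail}_m(A)=\sum_{i>m}\sigma_i^2$.

**Definition 3.1 (Symmetric model).** A model is *symmetric* if a group acts measurably on $\mathcal X$ and $\mathcal Y$, transitively on $\mathcal X$, and preserves $\pi$, $Q$ and $\ell$.

Examples include Gaussians with spherical means, Gaussians with randomly rotated covariances, and Mallows models with uniform centers. So is any memoryless channel whose input is uniform on a type class.

**Definition 3.2 (Advantage).** Let $X_0\sim\pi$ be independent of everything else. Then

$$\operatorname{adv}(n,k)=\sup_{L}\ \Pr[X_1\in L]-\Pr[X_0\in L],$$

where $L\subseteq\mathcal X$ ranges over sets computed from the samples.

If the advantage is small, no set of small prior mass can be found that captures a substantial fraction of the components.

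**Definition 3.3.** For a symmetric model and $\kappa\ge1$, let $\ell^\kappa=\ell\,\mathbf 1\{\ell\le\kappa\}$ and

$$G(\kappa)=W_x(\ell_x>\kappa),\qquad J(\kappa)=G(\kappa)+\frac{\operatorname{tail}_\kappa(\ell^\kappa)}{\kappa}.$$

By symmetry, $G$ does not depend on $x$. For an invariant set $S\subseteq\mathcal Y$, define $G_S$ and $J_S$ by replacing $\ell$ with $\ell\mathbf 1_S$.

Bounding the tail by the squared $L^2$ norm gives

$$J_S(\kappa)\le W_x\big[\mathbf 1_S\min(1,\ell_x/\kappa)\big].\tag{1}$$

## 4 Symmetric Mixtures

### 4.1 Filters

To decide whether $x$ is a component, we use a function that responds to $W_x$, has small sampling noise, and responds little to a random component.

**Definition 4.1.** A *$(K,N)$-filter for $x$* is a function $f:\mathcal Y\to\mathbb R$ with

$$W_xf=1,\qquad Qf^2\le \frac NK,\qquad \mathbb E_{x'\sim\pi}(W_{x'}f)^2\le\frac1K,\qquad \sup_{x'}W_{x'}f^2\le N .$$

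Roughly, $K$ is the number of components that the filter tolerates, and $N$ is the number of samples it needs per component.

**Lemma 4.2 (Existence of filters).** In a symmetric model, let $S$ be invariant with $J_S(\kappa)>0$. Then every $x$ has a $(\kappa/16,\ 128/J_S(\kappa))$-filter supported on $S$.

Filters also certify that the untruncated kernel has a large spectral tail. This gives a second upper bound on $J$.

**Lemma 4.3.** In a symmetric model, if $S$ is invariant and $\ell\mathbf 1_S\in L^2(\pi\otimes Q)$, then

$$J_S(\kappa)\le 2^{13}\operatorname{tail}_{\kappa/64}(\ell\mathbf 1_S)/\kappa .$$

### 4.2 Lower Bound

**Lemma 4.4.** In a symmetric model, for all $n\ge1$, $\kappa\ge1$ and integers $m\ge0$,

$$\operatorname{adv}(n,k)\le\frac{2nG(\kappa)}k+\sqrt{\frac{m\log(3n\kappa)+4}{k}+\frac nk\Big(4G(\kappa)+\frac{4\operatorname{tail}_m(\ell^\kappa)}k+e^{-k/(24\kappa)}\Big)} .$$

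The proof reveals the few components that produce a sample with $\ell>\kappa$, together with $m$ rounded coefficients of the mixture density. What remains is an average of $k$ independent terms. Lemmas 4.2–4.4 are proved in Appendix A.

### 4.3 Sample Complexity

**Theorem 4.5.** For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, such that every symmetric model satisfies the following.

1. If $n\ge Ck/J(Ck)$, then $\operatorname{adv}(n,k)\ge1-\eta$.
2. If $n\le k/(CJ(\kappa))$ for some $1\le\kappa\le k/(C\log(3nk))$, then $\operatorname{adv}(n,k)\le\eta$.

*Proof.* For the first part, take the filters $f_x$ of Lemma 4.2 with $\kappa=Ck$ and $S=\mathcal Y$. Then $k/K=16/C$ and $kN/n\le128/C$. Let

$$Z_x=\frac kn\sum_{i=1}^nf_x(Y_i)-kQf_x,\qquad L=\{x:Z_x\ge1/2\}.$$

Given $X_0=x$, the mean of $Z_x$ is $0$. Given $X_1=x$, it is $1-Qf_x$, and $|Qf_x|\le K^{-1/2}$. In both cases, conditioning on the components bounds the variance by

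$$\frac kK+\frac kn\Big(N+\frac{kN}K\Big)=O(1/C).$$

Chebyshev's inequality gives the claim.

For the second part, apply Lemma 4.4 with $m=\lfloor\kappa\rfloor$. The hypotheses imply $k\ge C$, and $ne^{-k/(24\kappa)}\le1$ once $C\ge24$. The bound is then $O(C^{-1/2})$. ∎

## 5 Mixtures of Product Distributions

Let $W(b|a)$ be a channel between finite alphabets $\mathcal A$ and $\mathcal B$ whose rows are distinct. It acts independently on $d$ coordinates, and $k=\lceil e^{Rd}\rceil$ for a fixed $R>0$. The prior is uniform on a set $\mathcal X$, which is either a type class or all of $\mathcal A^d$. An estimator now outputs a list of at most $k$ words.

We say that *recovery is possible* if some list contains $k-o(k)$ of the components with probability $1-o(1)$. We say that it is *impossible* if every list contains $o(k)$ of them in expectation.

### 5.1 From Filters to Exact Recovery

A filter for $x$ may also respond to other words. We cancel those responses using a few held-out coordinates. The *$B$-punctured model* is obtained by deleting $B$ coordinates, with the marginal prior on those that remain.

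For a set $T$ of $B$ coordinates, let $f_{x,T}$ be a $(ke^{\eta d},N)$-filter for $x_{-T}$ in the punctured model. Say that $x'$ *interferes with* $x$ if $|W_{x'}f_{x,T}|>e^{-\eta d/4}$ for some $T$.

Distinct probability vectors are linearly independent. So for $a\neq a'$ there is $\psi_{a,a'}:\mathcal B\to\mathbb R$ with $W_a\psi_{a,a'}=1$ and $W_{a'}\psi_{a,a'}=0$. Set $\psi_{a,a}=1$. For $z\in\mathcal A^T$, define

$$F_{x,T,z}(y)=f_{x,T}(y_{-T})\prod_{i\in T}\psi_{x_i,z_i}(y_i).$$

> **Algorithm 1: Exact recovery**
>
> 1. For each $x\in\mathcal X$ and each $F=F_{x,T,z}$, estimate the mean of $kF(Y)$ by a median of $d^2$ block means.
> 2. Subtract the known number $k\,\mathbb E_{x'\sim\pi}[W_{x'}F\cdot\mathbf 1\{x'\text{ does not interfere with }x\}]$ to obtain a score.
> 3. Accept $x$ if all its scores are at least $1/2$. Output the accepted words, keeping at most $k$.

**Lemma 5.1 (Guarantee of Algorithm 1).** Let $k\le e^{-cd}|\mathcal X|$ for some $c>0$. Let $\eta>0$ and fix an integer $B>2\log|\mathcal A|/\eta$. Suppose that, for large $d$, every word of the $B$-punctured model has a $(ke^{\eta d},N)$-filter. Then recovery is possible with $n\ge d^5kN$ samples.

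### 5.2 General Channels

Assume that all entries of $W$ are positive. Fix a distribution $\alpha$ on $\mathcal A$ with full support, and let $\mathcal X$ be a type class whose type tends to $\alpha$.

For a distribution $\beta$ on $\mathcal B$, let $\mathcal P(\beta)$ be the set of couplings of $\alpha$ and $\beta$. For $P\in\mathcal P(\beta)$, put

$$D(P)=\mathrm{KL}(P\,\|\,\alpha\times W),\qquad \omega(\beta)=-H(\beta)-\min_{\mathcal P(\beta)}D,\qquad \iota(P)=\mathbb E_P\log W(b|a)-\omega(\beta).$$

By the method of types, $\omega$ is the exponent of $Q(y)$ and $\iota$ is the exponent of $\ell(x,y)$.

For $u\in\mathbb R^{\mathcal A}$ and $v\in\mathbb R^{\mathcal B}$, let $M_{u,v}$ be the matrix with entries $e^{u_a}W(b|a)e^{v_b}$. For $\theta>0$, let

$$\varphi(u,v,\theta)=\theta\log\sum_i\sigma_i(M_{u,v})^{2/\theta}.$$

This function is smooth because the rank of $M_{u,v}$ is constant. Write $W[\alpha',\beta']$ for the block of $W^{\otimes d}$ with rows of type $\alpha'$ and columns of type $\beta'$. The symbols $\doteq$, $\dot\le$ and $\dot\ge$ ignore factors $e^{o(d)}$.

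**Lemma 5.2 (Spectrum between type classes).** Let $W$ be any positive matrix.

1. For all types $\alpha',\beta'$, all $u,v$ and all $\theta>0$,
$$\Big(\sum_i\sigma_i(W[\alpha',\beta'])^{2/\theta}\Big)^\theta\le e^{d[\varphi(u,v,\theta)-2\langle\alpha',u\rangle-2\langle\beta',v\rangle]}.$$
2. Suppose $\nabla\varphi(u,v,\theta)=(2\alpha,2\beta,r)$, and let $\alpha_d\to\alpha$ be types. Then there are types $\beta_d\to\beta$ and indices $i_d\doteq e^{dr}$ with
$$\sigma_{i_d}(W[\alpha_d,\beta_d])^2\ \dot\ge\ e^{d[\varphi(u,v,\theta)-2\langle\alpha,u\rangle-2\langle\beta,v\rangle-\theta r]}.$$

Now define

$$
\begin{aligned}
E_1(\beta,R)&=\min_{P\in\mathcal P(\beta)}\big\{D(P)+(R-\iota(P))_+\big\},\\
E_2(\beta,R)&=H(\alpha)+\omega(\beta)+\sup_{\theta\ge1,\,u,\,v}\big\{\theta R+2\langle\alpha,u\rangle+2\langle\beta,v\rangle-\varphi(u,v,\theta)\big\},\\
E(R)&=\min_\beta\max\{E_1(\beta,R),E_2(\beta,R)\}\in[0,\infty].
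\end{aligned}
$$

**Theorem 5.3.** Let $0<R<H(\alpha)$.

1. Recovery is impossible if $\limsup\frac1d\log\frac nk<E(R)$.
2. Recovery is possible if $\liminf\frac1d\log\frac nk>E(R+)$.

Since $E$ is nondecreasing, the two thresholds agree for all but countably many $R$. Moreover, $E(R)=0$ for $R<I(\alpha,W)$ and $E(R)>0$ for $R>I(\alpha,W)$, where $I$ is mutual information.

The quantity $\min_\beta E_1$ is the soft-covering exponent of Bastani Parizi et al. (2017). The term $E_2$ accounts for the interference of the other components.

### 5.3 Symmetric Channels

Call $W$ *input-symmetric* if it is preserved by a group of simultaneous permutations of $\mathcal A$ and $\mathcal B$ that is transitive on $\mathcal A$. Zero entries are now allowed, and the prior is uniform on $\mathcal A^d$. Let $\ell_1$ be the one-letter likelihood ratio, with nonzero singular values $\gamma_i$. Define

$$\Psi(s)=\begin{cases}\log\mathbb E_{\pi\otimes Q}\,\ell_1^{1+s},&0\le s\le1,\\[2pt] s\log\sum_i\gamma_i^{2/s},&s\ge1.\end{cases}$$

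The two expressions agree at $s=1$.

**Theorem 5.4.** For an input-symmetric channel and $0<R<\log|\mathcal A|$, both parts of Theorem 5.3 hold with

$$E(R)=\sup_{s\ge0}\{sR-\Psi(s)\}.$$

This exponent is finite and continuous for $R<\log\operatorname{rank}W$, and infinite for $R>\log\operatorname{rank}W$.

The proofs for this section are in Appendix B.

## 6 Results and Discussion

**Three regimes.** Consider uniform binary components observed through bit flips of probability $p<1/2$, and let $\mu=1-2p$.

- Just above capacity, the optimal $s$ lies in $(0,1)$. The filter counts rare samples that fall unusually close to the candidate.
- At intermediate rates, $s=1$ and $n\doteq k^2/(1+\mu^2)^d$.
- Once $R\ge h(\mu^2/(1+\mu^2))$, where $h$ is binary entropy, $n\doteq k\,\mu^{-2dh^{-1}(R)}$. The filter uses the lowest Fourier degree that has about $k$ characters.

The formula has the shape of the random-coding and expurgated exponents of Gallager (1965).

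**The Gaussian model.** Theorem 4.5 applies directly to the model of Romanov et al. (2022). Fix the noise variance $\sigma^2$ and a rate above the capacity $\mathsf C$, and let $Q_0=\mathcal N(0,(1+\sigma^2)I)$. Apply a Chernoff bound to $\log(dW_x/dQ_0)$ and Markov's inequality to $dQ_0/dQ$. For each $\eta>0$, these give $\ell\le e^{d(\mathsf C+\eta)}$ outside an event of exponentially small probability. By (1), a constant advantage then needs $k^{1+c}$ samples for some $c>0$.

## 7 Conclusion

One truncated spectrum determines when the components of a symmetric random mixture can be detected. For product distributions it also determines when they can be recovered exactly. Outside the product setting, our upper bound concerns the advantage and does not by itself give accurate parameter estimates. We also leave open priors without transitive symmetry, where a few atypical components may have to be learned and subtracted first.

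## A Proofs for Section 4

**Proof of Lemma 4.2.** Write $G=G_S(\kappa)$ and $J=J_S(\kappa)$.

*Case 1: $G\ge J/64$.* Take $f=\mathbf 1_S\mathbf 1\{\ell_x>\kappa\}/G$. Then $W_xf=1$ and $Qf\le1/\kappa$. Splitting according to whether $\ell_{x'}\le\kappa$ gives $W_{x'}f\le\kappa Qf+1\le2$ for every $x'$. Hence

$$Qf^2\le\frac1{\kappa G},\qquad \mathbb E_\pi(W_{x'}f)^2\le2Qf\le\frac2\kappa,\qquad W_{x'}f^2\le\frac2G,$$

as required.

*Case 2: $G<J/64$.* Then $t=\operatorname{tail}_\kappa(\ell^\kappa\mathbf 1_S)\ge\kappa J/2$. Let $a_x=\ell^\kappa_x\mathbf 1_S$. Define $A:L^2(Q)\to L^2(\pi)$ by $(Af)(x)=\langle a_x,f\rangle$, and let $\sigma_i$ be its singular values. Put

$$\tau=t/\kappa,\qquad h_x=(A^*A+\tau)^{-1}a_x,\qquad \Delta=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\tau}.$$

We have $\Delta\ge\kappa/2$. Indeed, if $\sigma^2_{\lfloor\kappa\rfloor+1}\ge\tau$, the first $\lfloor\kappa\rfloor+1$ terms are each at least $1/2$. Otherwise the terms with $i>\kappa$ sum to at least $t/(2\tau)$.

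By symmetry, $\langle a_x,h_x\rangle$, $\|h_x\|^2$ and $\|Ah_x\|^2$ do not depend on $x$. Averaging over $x$ and using $\mathbb E_\pi[a_x\otimes a_x]=A^*A$ gives

$$\langle a_x,h_x\rangle=\Delta,\qquad \|h_x\|^2=\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\tau)^2}\le\frac\Delta\tau,\qquad \|Ah_x\|^2=\sum_i\frac{\sigma_i^4}{(\sigma_i^2+\tau)^2}\le\Delta .$$

So $f_0=h_x/\Delta$ is supported on $S$ and satisfies

$$\langle a_x,f_0\rangle=1,\qquad Qf_0^2\le\frac4{\kappa J},\qquad \|Af_0\|^2\le\frac2\kappa .$$

Let $f_1$ be $f_0$ clipped to $[-16/J,16/J]$, and let $e=f_0-f_1$. Then $Q|e|\le(J/16)Qf_0^2\le1/(4\kappa)$. Since $0\le a_{x'}\le\kappa$ and $\mathbb E_\pi a_{x'}\le1$, we get $|Ae|\le1/4$ everywhere and $\|Ae\|^2\le1/(16\kappa)$.

The remainder $r_{x'}=\ell_{x'}\mathbf 1_S-a_{x'}$ has mass $G$, so $|\langle r_{x'},f_1\rangle|\le16G/J\le1/4$. By Cauchy–Schwarz, $\mathbb E_\pi\langle r_{x'},f_1\rangle^2\le G\,Qf_1^2\le1/(16\kappa)$. Combining these bounds,

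$$W_xf_1\ge\tfrac12,\qquad \mathbb E_\pi(W_{x'}f_1)^2\le\frac4\kappa,\qquad W_{x'}f_1^2\le\kappa Qf_1^2+\frac{256G}{J^2}\le\frac8J .$$

Thus $f_1/W_xf_1$ is the required filter. ∎

**Proof of Lemma 4.3.** Assume $J_S(\kappa)>0$, and let $F(x,y)=f_x(y)$ collect the $(K,N)$-filters of Lemma 4.2. Let $\Pi$ be the projection in $L^2(\pi)$ onto the top $\lfloor K/4\rfloor$ left singular functions of $\ell\mathbf 1_S$. Then

$$1=\langle F,\ell\mathbf 1_S\rangle=\iint\Pi(x,x')\,W_{x'}f_x\,d\pi(x)\,d\pi(x')+\langle F,(I-\Pi)\ell\mathbf 1_S\rangle .$$

By Cauchy–Schwarz, the first term is at most $\sqrt{K/4}\cdot K^{-1/2}=1/2$. The second is at most $\sqrt{(N/K)\operatorname{tail}_{K/4}(\ell\mathbf 1_S)}$. The tail is therefore at least $K/(4N)=2^{-13}\kappa J_S(\kappa)$. ∎

**Proof of Lemma 4.4.** Write $G=G(\kappa)$. If $G\ge1/2$, use the bound $\operatorname{adv}\le n/k$, which holds because $X_1$ is sampled at all with probability at most $n/k$. So assume $G<1/2$.

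*Removing heavy samples.* Call a sample $Y$ with label $j$ *heavy* if $\ell(X_j,Y)>\kappa$, and *light* otherwise. Let $\Lambda$ record the positions and labels of the heavy samples. Each sample is heavy with probability $G$, whatever its label and the components. Hence $\Lambda$ is independent of $X=(X_1,\dots,X_k)$.

Condition on $\Lambda$, and let $U$ be the set of labels that do not occur in it. Given $X$, the heavy samples depend only on $X_{U^c}$. The light samples are independent of the heavy ones and are i.i.d. with $Q$-density $p/(1-G)$, where

$$p=\frac1k\sum_j\ell^\kappa_{X_j}.$$

Let $I_0$ be the mutual information between $X$ and $n$ such light samples. Since the components are independent,

$$\sum_{j\in U}I(X_j;Y^n)\le I(X_U;Y^n)\le I(X_U;Y^{\rm light}\mid X_{U^c})\le I_0 .$$

Apply Pinsker's inequality to each $j\in U$, and average over $j$ and $\Lambda$. As $\mathbb E|U^c|\le nG$, this gives

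$$\operatorname{adv}(n,k)\le nG/k+\sqrt{I_0/(2k)}.$$

*Bounding $I_0$.* We use a covering argument in the manner of Yang and Barron (1999). Let $\Pi$ project $L^2(Q)$ onto the top $m$ right singular functions of $\ell^\kappa$. Since $\|p\|^2\le\kappa$, we can round $\Pi p$ to a point $Z$ of a $1/n$-net in the range of $\Pi$, with $H(Z)\le m\log(3n\kappa)$.

Set $\tilde p=Z+(I-\Pi)\mathbb Ep$ and $q=\max(\tilde p,1/2)$. Both are functions of $Z$. Because $p$ is an average of $k$ independent terms,

$$\mathbb E\|p-\tilde p\|^2\le n^{-2}+\operatorname{tail}_m(\ell^\kappa)/k .$$

For a density $\bar p$ and a positive function $\bar q$, the inequality $\log z\le z-1$ gives $\mathrm{KL}(\bar p\,\|\,\bar q/Q\bar q)\le Q[(\bar p-\bar q)^2/\bar q]$. Apply this to $p/(1-G)$ and $q/(1-G)$, and note that $|p-q|\le\max\{|p-\tilde p|,(1/2-p)_+\}$. We obtain

$$I_0\le H(Z)+4n\,\mathbb E\|p-q\|^2\le H(Z)+4n\,\mathbb E\|p-\tilde p\|^2+n\,\mathbb E\,Q(p<1/2).$$

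Finally, $1-\mathbb Ep$ is nonnegative and has $Q$-mean $G$. So $\mathbb Ep(y)\ge3/4$ outside a set of $Q$-measure at most $4G$. For such $y$, the Chernoff bound for variables in $[0,\kappa]$ gives $\Pr[p(y)<1/2]\le e^{-k/(24\kappa)}$. Substituting these bounds proves the lemma. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Constants $C$ may depend on $B$ and $W$.

By Markov's inequality, a random word interferes with a given $x$ with probability at most $d^Be^{-\eta d/2}/k$. So the probability that some $x$ has $B$ or more interfering components is at most

$$|\mathcal A|^d\big(d^Be^{-\eta d/2}\big)^B=o(1).$$

Fix $F=F_{x,T,z}$. The product structure gives

$$W_xF=1,\qquad |W_{x'}F|\le C|W_{x'}f_{x,T}|,\qquad W_{x'}F^2\le CW_{x'}f_{x,T}^2 .$$

It also gives $W_{x'}F=0$ whenever $x'_i=z_i\ne x_i$ for some $i\in T$.

The variables $W_{X_j}F\cdot\mathbf 1\{X_j\text{ does not interfere with }x\}$ are independent, are bounded by $Ce^{-\eta d/4}$, and have total variance at most $Ce^{-\eta d}$. By Bernstein's inequality, their sum is within $1/10$ of its mean except with doubly exponentially small probability.

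The variables $W_{X_j}F^2$ lie in $[0,CN]$ and have total mean at most $CN$. Their sum is thus at most $Cd^2N$ except with probability $2^{-d^2}$. In that event $kF(Y)$ has second moment at most $Cd^2kN$. The median of means then has error at most $1/10$ except with probability $e^{-\Omega(d^2)}$.

There are $e^{O(d)}$ triples $(x,T,z)$. So with probability $1-o(1)$, every score is within $1/5$ of

$$\sum_{j:\ X_j\text{ interferes with }x}W_{X_j}F_{x,T,z}.\tag{2}$$

If $x$ is a component and no other component interferes with it, then (2) equals $1$ and $x$ is accepted. The expected fraction of components that fail this condition is at most $d^Be^{-\eta d/2}$.

Now let $x$ not be a component, and suppose at most one component is at Hamming distance less than $B$ from it. For each of the fewer than $B$ interfering components, choose a separate coordinate at which it differs from $x$. This can be done greedily, starting with the nearest component. Let $z$ agree with that component at that coordinate. Pad these coordinates to a set $T$ of size $B$, using $z_i=x_i$. Then (2) is zero and $x$ is rejected.

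A falsely accepted word is therefore within distance $B$ of two components. The expected number of such words is at most $k^2(d|\mathcal A|)^{3B}/|\mathcal X|=o(k)$. Truncating the accepted set to $k$ words loses only $o(k)$ components. ∎

**Proof of Lemma 5.2.** The $(\alpha',\beta')$ block of $M_{u,v}^{\otimes d}$ is $e^{d(\langle\alpha',u\rangle+\langle\beta',v\rangle)}W[\alpha',\beta']$. Passing to a submatrix does not increase singular values, and $\sum_i\sigma_i^{2/\theta}$ is multiplicative under tensor products. This proves the first part. In particular, for every $i$,

$$i^\theta\sigma_i(W[\alpha',\beta'])^2\le e^{d[\varphi(u,v,\theta)-2\langle\alpha',u\rangle-2\langle\beta',v\rangle]}.\tag{3}$$

For the second part, let $p=2/\theta$. The Schatten functional $\|\cdot\|_p^{\min(p,1)}$ is subadditive, by the triangle inequality for $p\ge1$ and by McCarthy (1967) for $p<1$. There are polynomially many blocks, so one of them has $\|\cdot\|_p^2\ \dot\ge\ e^{d\varphi}$. Also $\sum_i\sigma_i^p\le O(d)\max_i i\sigma_i^p$. Hence some $(\alpha',\beta',i)$ attains (3) up to a factor $e^{o(d)}$.

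The same triple satisfies (3) at every other point $(u',v',\theta')$. Comparing the two inequalities shows that each limit point of $(2\alpha',2\beta',\frac1d\log i)$ is a subgradient of $\varphi$ at $(u,v,\theta)$. It therefore equals $(2\alpha,2\beta,r)$.

It remains to obtain the prescribed row type. Apply the argument at a length $d_0=d-o(d)$ for which $d_0\alpha'\le d\alpha_d$ coordinatewise. Such a length exists because both types tend to $\alpha$, which has full support. Append a fixed input suffix that completes the type to $\alpha_d$, and any fixed output suffix. This exhibits $W[\alpha',\beta']$, multiplied by a scalar $e^{o(d)}$, as a submatrix of $W[\alpha_d,\beta_d]$ with $\beta_d\to\beta$. ∎

The two main proofs use the following way to enforce the last condition of Definition 4.1.

**Lemma B.1 (Clipping).** Let $f$ be supported on $S$ and satisfy the first three conditions of a $(K,N)$-filter for $x$. Suppose that $Q[\ell_{x'}^2\mathbf 1_S\mathbf 1\{\ell_{x'}>K\}]\le K/(16N)$ for every $x'$. Then $x$ has a $(K/8,8N)$-filter.

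*Proof.* Clip $f$ to $[-4N,4N]$ to obtain $f_1$, and let $e=f-f_1$. Then $Q|e|\le1/(4K)$. By Cauchy–Schwarz, $W_{x'}[|f|\mathbf 1\{\ell_{x'}>K\}]\le1/4$. Consequently,

$$W_{x'}|e|\le\tfrac12,\qquad \mathbb E_\pi(W_{x'}e)^2\le\frac1{8K},\qquad W_{x'}f_1^2\le2N .$$

Divide $f_1$ by $W_xf_1\ge1/2$. ∎

**Proof of Theorem 5.3.** Call an output type class a *shell*. Since $W$ is positive, $D$, $\omega$, $\iota$ and $E_1$ are continuous, also as functions of $\alpha$. The estimates from the method of types below therefore hold uniformly.

*Impossibility.* Fix real numbers $e'<e<E(R)$, and let $n\le ke^{de'}$. For each $\beta$, either $E_1(\beta,R)>e$, or some triple $(u,v,\theta)$ makes the expression defining $E_2(\beta,R)$ exceed $e$. By continuity and compactness, finitely many triples suffice, and the same holds at some $R_0<R$. Let $\kappa=e^{dR_0}$.

For a shell $S$ of type $\beta$, inequality (1) gives $J_S(\kappa)\ \dot\le\ e^{-dE_1(\beta,R_0)}$. The singular values of $\ell\mathbf 1_S$ are those of the corresponding block of $W^{\otimes d}$, multiplied by

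$$(|\mathcal X|\,Q(y))^{-1/2}\doteq e^{-d(H(\alpha)+\omega(\beta))/2}.\tag{4}$$

For $\theta\ge1$ and any nonincreasing nonnegative sequence,

$$\sum_{i>m}\sigma_i^2\le m^{1-\theta}\Big(\sum_i\sigma_i^{2/\theta}\Big)^\theta.\tag{5}$$

Combine (4) and (5) with Lemma 4.3 and the first part of Lemma 5.2. For each of the finitely many triples, this bounds $J_S(\kappa)$ with the exponent given by that triple in $E_2(\beta,R_0)$. Hence $J_S(\kappa)\ \dot\le\ e^{-de}$ on every shell.

Let $m$ be $\lfloor\kappa\rfloor$ times the number of shells. Approximating each shell separately gives

$$G(\kappa)+\operatorname{tail}_m(\ell^\kappa)/\kappa\le\sum_SJ_S(\kappa)\ \dot\le\ e^{-de}.$$

Since $m/k$ is exponentially small, Lemma 4.4 yields $\operatorname{adv}(n,k)\to0$. A list of $k$ words has prior mass $o(1)$, so it contains $o(k)$ components in expectation.

*Possibility.* Fix $R<R'<R''$ with $E(R'')<\infty$. Let $\beta$ attain $E(R'')$, and put $K_0=e^{dR'}$. For each fixed $B$, we construct $(K,N)$-filters in the $B$-punctured model with $K\doteq K_0$ and $N\ \dot\le\ e^{dE(R'')}$. Lemma 5.1 with $\eta=(R'-R)/2$ then finishes the proof, on letting $R''\downarrow R$.

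The punctured prior is a mixture of $O(1)$ type classes. Their types tend to $\alpha$ and their weights are bounded below. Fix a word $x$ in one of them, and let $P$ attain $E_1(\beta,R')$.

*Case 1: $\iota(P)\ge R'$.* Choose joint types tending to $P$ whose first marginal is the type of $x$. Let $\mathcal C$ be the set of $y$ having that joint type with $x$, and let $S$ be the shell containing it. Then

$$g:=W_x(\mathcal C)\doteq e^{-dE_1(\beta,R')},\qquad Q(\mathcal C)\ \dot\le\ g/K_0 .$$

For every $x'$,

$$W_{x'}(\mathcal C)\le K_0Q(\mathcal C)+W_{x'}\big[\mathbf 1_S\min(1,\ell_{x'}/K_0)\big]\ \dot\le\ g .$$

As in Case 1 of Lemma 4.2, $\mathbf 1_{\mathcal C}/g$ is a filter with $K\doteq K_0$ and $N\doteq1/g$.

*Case 2: $\iota(P)<R'$.* Then $P$ is a local minimizer of the strictly convex function $D-\iota$ on $\mathcal P(\beta)$, and hence its unique minimizer. Couplings with $\iota\ge R'$ are worse by a constant. So there is $c>0$ such that, for shells $S$ whose types tend to $\beta$, for $K\doteq K_0$ and for large $d$,

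$$Q[\ell_{x'}^2\mathbf 1_S\mathbf 1\{\ell_{x'}>K\}]\le e^{-cd}\,Q[\ell_{x'}^2\mathbf 1_S]\quad\text{for all }x'.\tag{6}$$

*Step 1: an optimal scaling.* In the definition of $\varphi$, delete the columns outside the support of $\beta$. This does not change $E_2$, since the corresponding $v_b$ may tend to $-\infty$.

The supremum in $E_2(\beta,R')$ is now attained. Finiteness at $R''$ bounds $\theta$ on superlevel sets. The objective is unchanged by adding constants to $u$ or $v$, so we may take $\max u=\max v=0$. Then $\varphi\ge2\log\min W$, and the linear terms bound $u$ and $v$.

At a maximizer, $\nabla\varphi=(2\alpha,2\beta,r)$ with $r\ge R'$, and $r=R'$ if $\theta>1$. Define

$$\gamma^2=e^{d[\varphi-2\langle\alpha,u\rangle-2\langle\beta,v\rangle-\theta r-H(\alpha)-\omega(\beta)]},\qquad N_0=e^{dE_2(\beta,R')}.$$

Since $(\theta-1)(r-R')=0$, we have $e^{dr}\gamma^2=K_0/N_0$.

*Step 2: a subspace with flat spectrum.* Apply the second part of Lemma 5.2 to the type of $x$, obtaining a shell $S$ and an index $i_d$. Let $A$ map functions $f\in L^2(Q)$ supported on $S$ to the function $x'\mapsto W_{x'}f$ in $L^2(\pi)$. Let $A_0$ be its restriction to rows in the type class of $x$.

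By (4), $\gamma_-:=\sigma_{i_d}(A_0)\ \dot\ge\ \gamma$. By (3) for each of the $O(1)$ row classes, together with Weyl's inequality, $\gamma_+:=\sigma_{\lceil i_d/2\rceil}(A)\ \dot\le\ \gamma$.

Let $\mathcal V$ be the intersection of two spectral subspaces: that of $A_0^*A_0$ for eigenvalues at least $\gamma_-^2$, and that of $A^*A$ for eigenvalues at most $\gamma_+^2$. It is invariant under permutations of coordinates. Its dimension $\Delta$ is at least $i_d/2$, and (3) gives $\Delta\ \dot\le\ e^{dr}$. Thus $\Delta\doteq e^{dr}$.

*Step 3: the filter.* Let $\Pi$ project onto $\mathcal V$. By invariance, $\|\Pi\ell_x\|^2$ equals its average over the type class of $x$, which is at least $\Delta\gamma_-^2$. Hence $f=\Pi\ell_x/\|\Pi\ell_x\|^2$ satisfies

$$W_xf=1,\qquad Qf^2\ \dot\le\ \frac{N_0}{K_0},\qquad \mathbb E_\pi(W_{x'}f)^2\le\gamma_+^2\,Qf^2\ \dot\le\ \frac1\Delta\ \dot\le\ \frac1{K_0}.$$

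Suppose $\theta>1$, so that $\Delta\doteq K_0$. For an orthonormal basis $(f_i)$ of $\mathcal V$, the function $\sum_if_i^2$ is invariant and so equals $\Delta/Q(S)$ on $S$. Cauchy–Schwarz gives $f^2\le Qf^2\cdot\Delta/Q(S)$. Since $W_{x'}(S)\doteq Q(S)$, we get $W_{x'}f^2\ \dot\le\ N_0$.

Suppose instead $\theta=1$. The first part of Lemma 5.2 and (4) give $Q[\ell_{x'}^2\mathbf 1_S]\ \dot\le\ K_0/N_0$. By (6), Lemma B.1 applies.

In both cases we obtain a filter with $K\doteq K_0$ and $N\doteq N_0\le e^{dE(R'')}$.

*The threshold.* We have $E_1(\beta,R)=0$ only if the minimizer is $P=\alpha\times W$ and $R\le\iota(P)=I(\alpha,W)$. So $E(R)>0$ for $R>I(\alpha,W)$. For $R<R'<I(\alpha,W)$, the construction of Case 1 with this $P$ gives $N\doteq1$. The impossibility part then forces $E(R)=0$. ∎

**Proof of Theorem 5.4.** The model is symmetric, and puncturing only changes $d$. We have $\Psi(s)/s\to\log\operatorname{rank}W$, and $E$ is convex. This gives the claims on finiteness and continuity.

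*Impossibility.* For each fixed $s\ge0$,

$$J(\kappa)\le C_s\,\kappa^{-s}e^{d\Psi(s)}.$$

For $s\le1$ this follows from (1) and $\min(1,z)\le z^s$. For $s\ge1$ it follows from Lemma 4.3 and (5). Apply Lemma 4.4 with $\kappa=e^{dR_0}$ and $m=\lfloor\kappa\rfloor$, and let $R_0\uparrow R$.

*Possibility.* Let $R<R'<\log\operatorname{rank}W$ with $R'\ne\Psi'(1-)$, and put $K_0=e^{dR'}$. By Lemma 5.1, it suffices to find filters with $K\doteq K_0$ and $N\ \dot\le\ e^{dE(R')}$.

If $R'<\Psi'(1-)$, Cramér's theorem gives

$$G(K_0)\doteq\exp\Big(-d\max_{0\le s\le1}\{sR'-\Psi(s)\}\Big),$$

and Lemma 4.2 supplies the filters.

If $R'>\Psi'(1-)$, let $s$ maximize $sR'-\Psi(s)$ on $[1,\infty)$, and let $\lambda_i\propto\gamma_i^{2/s}$. The right derivative of $\Psi$ at $s$ is $H(\lambda)$. So $H(\lambda)\ge R'$, with equality if $s>1$.

Choose integers $d_i$ summing to $d$ with $d_i/d\to\lambda_i$. Let $\mathcal V$ be the right singular space of $\ell$ for the value $\gamma=\prod_i\gamma_i^{d_i}$, with projection $\Pi$ and dimension $\Delta$. Counting tensor products gives $\Delta\ \dot\ge\ e^{dH(\lambda)}$. The inequality $\Delta\gamma^{2/s}\le(\sum_i\gamma_i^{2/s})^d$ gives the reverse bound. Hence

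$$N_0:=\frac{K_0}{\Delta\gamma^2}\doteq e^{d(sR'-\Psi(s))}.$$

By symmetry, $f=\Pi\ell_x/(\Delta\gamma^2)$ satisfies

$$W_xf=1,\qquad Qf^2=N_0/K_0,\qquad \mathbb E_\pi(W_{x'}f)^2=1/\Delta .$$

If $s>1$, take an orthonormal basis $(f_i)$ of $\mathcal V$. Symmetry gives $W_{x'}\sum_if_i^2=\Delta$ for every $x'$, so $W_{x'}f^2\le\Delta\,Qf^2\doteq N_0$.

If $s=1$, apply a Chernoff bound under the law proportional to $\ell_{x'}^2Q$, under which $\frac1d\log\ell_{x'}$ has mean $\Psi'(1-)<R'$. This gives (6) with $S=\mathcal Y$. Since $Q\ell_{x'}^2=e^{d\Psi(1)}\doteq K_0/N_0$, Lemma B.1 supplies the filter. ∎
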